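\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm}

\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\clip}{clip}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bx}{\bm{x}}
\newcommand{\be}{\bm{e}}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Consulting the User in Multi-Objective Bandits Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When outcomes have several objectives, the function that ranks them is often known only to a person. Durand and Gagn\'e observed that a bandit algorithm can do without this function if the person picks her favourite among displayed estimates, but their algorithm consults her in each of the $T$ episodes. How few consultations are enough? We study the minimax regret with $N$ actions, $Q$ consultations and an unknown monotone Lipschitz preference over $d\ge2$ objectives. For fixed $N$ and $Q$, we show that it is $T^{1/(2-2^{-\lceil Q/N\rceil})}$ up to a factor $O(\sqrt{\ln T})$, so $N$ consultations give the same exponent as one. For regret of order $\sqrt T$, $N\log_2\ln T+O(1)$ consultations are necessary and sufficient. For $Q\le N/2$, with $N$ allowed to grow, the minimax regret is $\sqrt{NT}+N^{1/3}T^{2/3}Q^{-1/(3d-3)}$ up to the same factor. The lower bounds allow menus of any size and fully adaptive play. For Chebyshev preferences, the exponent drops once every $\min\{N,d\}$ consultations.
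\end{abstract}

\section{Introduction}

A physician comparing treatments weighs their benefits against their side effects and their price. These quantities can be measured after each use, but she is unlikely to have a formula that combines them. Durand and Gagn\'e~\cite{DG} model this situation as a multi-objective bandit in which an expert user acts as a black box: shown some outcome vectors, she points to the best. Their Thompson sampling algorithm needs no other access to her preferences. They state a regret bound of order $\sqrt{dNT\ln N}$ for $N$ actions, $T$ episodes and $d\le\ln N$ objectives.

The dependence of this bound on $T$ is optimal. However, the algorithm also makes $T$ demands on the user, whose attention may be scarcer than the outcomes. In this work, we determine how far that number can be reduced and what each reduction costs in regret.

The answer comes from an asymmetry in choice feedback. A single choice can show that many actions are bad, but it vouches only for the option that was chosen. Before an action is played many times, the user must therefore choose an option close to its mean. To display such an option, the agent must already have played the action often enough to locate that mean. We prove that these two requirements force every action through its own sequence of consultations. As a result, the regret exponent is $2/3$ for $1$ to $N$ consultations, $4/7$ for $N+1$ to $2N$, $8/15$ for the next $N$, and so on. We give an algorithm that attains these exponents, track the dependence on $N$, and find the corresponding exponents for the Chebyshev family studied in~\cite{DG}.

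\section{Multi-Objective Bandits}

There are $N\ge2$ actions, $d\ge2$ objectives and a known horizon $T\ge N$. Action $a$ has an unknown mean $\bmu_a\in[0,1]^d$. Playing it returns an independent draw from $\mathcal N(\bmu_a,\sigma^2\bm I_d)$, where $0<\sigma\le1$. The user has an unknown \emph{preference function} $f:[0,1]^d\to\mathbb R$. We write $\cF$ for the class of functions that are nondecreasing in each objective and $1$-Lipschitz.\footnote{Throughout, $\|\cdot\|$ is the maximum norm, $\Ball(\bx,r)$ is the open ball for this norm, and $\be_i$ is the $i$th basis vector. Inequalities between vectors, and sums of a vector and a scalar, are coordinatewise. The map $\clip$ projects each coordinate onto $[0,1]$.} With gaps $\Delta_a=\max_bf(\bmu_b)-f(\bmu_a)$, the regret is
\[
\Reg(T)=\E\sum_{t=1}^T\Delta_{a(t)}.
\]
Alg.~\ref{alg:setting} describes the interaction. The agent may randomize. The protocol of~\cite{DG} is the case in which one menu, containing one estimate per action, is shown in every episode.

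\begin{algorithm}[t]
For $t=1,\dots,T$:
\begin{enumerate}[nolistsep]
\item The agent makes zero or more \emph{consultations}. In each one it shows a finite menu $S\subset[0,1]^d$, and the user returns the set $\argmax_{\bx\in S}f(\bx)$.
\item The agent plays any action $a(t)$ and observes its outcome vector.
\end{enumerate}
\caption{Multi-objective bandits with consultations}
\label{alg:setting}
\end{algorithm}

\paragraph{Pareto-optimality}
Let $\star$ be an optimal action whose mean has the largest coordinate sum. By monotonicity, no mean exceeds $\bmu_\star$ in every objective. For $f\in\cF$ and $r\ge0$, comparing two points with their coordinatewise maximum gives
\begin{equation}\label{eq:mono}
\bx\le\bm y+r\quad\Longrightarrow\quad f(\bx)\le f(\bm y)+r.
\end{equation}

\paragraph{Related Works}
Roijers et al.\ reduce the number of questions asked by Thompson sampling, for linear utilities~\cite{R17} and for nonlinear ones~\cite{R18}, and evaluate the savings experimentally. Shao et al.~\cite{Shao} bound the number of comparisons needed to elicit a linear preference in a known environment. Cao et al.~\cite{Cao} study regret for linear utilities with queries initiated by the user. We know of no earlier lower bound relating regret to the number of consultations in the model of~\cite{DG}.

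The exponents $1/(2-2^{-k})$ are familiar from single-objective bandits with limited adaptivity. There, $O(\ln\ln T)$ stages suffice for regret close to $\sqrt T$~\cite{CDS}, and these exponents are optimal with $k+1$ batches~\cite{Perchet,Gao}. The closest result is that of Simchi-Levi and Xu~\cite{SLX}, who obtain them with $k=\lfloor(S-1)/(N-1)\rfloor$ when the agent may switch actions $S$ times. Those lower bounds do not apply here, since our agent sees every outcome at once and switches freely. Indeed, with one objective it would never need the user.

Our main contribution is the lower bound. It uses two classical devices, the change of measure~\cite{LS} and the cone hidden in a Lipschitz function~\cite{NY}. The new step is to centre cones of many sizes at the unknown means and to count the choices needed to rule them out. Our algorithm combines known ideas: the schedules of~\cite{CDS,Perchet}, optimistic indices with deferred updates~\cite{Dong}, confidence levels adapted to the scale~\cite{AB}, and grid approximations of a Pareto front~\cite{Laumanns}.

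\section{Consultation Budget}

\begin{definition}
For a class $\mathcal G$ of preference functions and an integer $Q\ge1$, let
\[
\Reg^*_{\mathcal G}(N,T,Q)=\inf\ \sup_{f\in\mathcal G,\ \bmu_1,\dots,\bmu_N}\Reg(T),
\]
where the infimum is over algorithms that make at most $Q$ consultations.
\end{definition}

The following examples show that the value of a consultation depends on the class.

\begin{example}[Linear]
Let $f(\bx)=\sum_i\alpha_ix_i$, with nonnegative weights summing to one. Show a fine net of the nonnegative part of the Euclidean unit sphere. The user picks the point nearest to $\bm\alpha/\|\bm\alpha\|_2$. One consultation with a large menu thus reveals $f$ to any desired accuracy. A lower bound for $\cF$ cannot simply count the bits in the answers.
\end{example}

\begin{example}[Chebyshev]\label{ex:cheb}
Let $\mathcal C\subset\cF$ consist of the functions $f(\bx)=\max_i\alpha_ix_i$, with weights as above. Let $y_i$ be the largest $i$th coordinate on a menu. If $i$ is the only maximizer of $\alpha_iy_i$, the user returns the options whose $i$th coordinate is $y_i$. However large the menu is, the agent learns only the index $i$.
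\end{example}

\begin{example}[Dent]\label{ex:dent}
Obtain $f'$ by lowering $f$ inside a ball. If a menu has a unique $f$-best option and that option lies outside the ball, then $f$ and $f'$ give the same answer. This holds even if most of the menu lies inside the ball.
\end{example}

We leave out the $\epsilon$-constraint family of~\cite{DG}, whose members are discontinuous.

\section{Optimism on a Budget}

Write the budget as $Q=(k-1)N+q$, with $k=\lceil Q/N\rceil$ and $1\le q\le N$. Define
\[
\beta_k=\frac1{2-2^{-k}},\qquad
G(m)=\max\Big\{1,\ m^{-1/(d-1)}\sqrt{T/N}\Big\}^{1/(2^{k+1}-1)}.
\]

Alg.~\ref{alg:main} has two stages. Screening spends fewer than $q$ consultations on groups of actions with similar estimates. Refinement then moves the remaining actions through $k$ levels of accuracy, with one consultation per move. Its parameters are $L=\ln(4dNG(q))$, $\bar r=\sqrt{NL/T}$ and, for $0\le l\le k$,
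\begin{equation}\label{eq:par}
b_l=4^i\,G(q)^{2^i-1}\,\bar r,\qquad n_l=\big\lceil2^{i+2}L/b_l^2\big\rceil,\qquad\text{where } i=k+1-l.
\end{equation}
The number $J$ of screening rounds is the largest positive integer with $2^J\le\min\{q^{1/(d-1)}/64,\,1/\bar r\}$, or $0$ if there is none. The algorithm stops as soon as the horizon is reached.

\begin{algorithm}[t]
\textbf{Screening.} All actions start active. For $j=1,\dots,J$, with $b=2^{-j}$:
\begin{enumerate}[nolistsep]
\item Play each active action $\lceil2b^{-2}\ln(2dNT^2)\rceil$ times. Clip the average of these outcomes and round it down to a point $\bm g_a\in b\mathbb Z^d$.
\item Deactivate every $a$ such that $\bm g_a+4b\le\bm g_{a'}$ for some active $a'$.
\item Show the options $\clip(\bm g_a-b)$ of the active actions. Let $\bx^*$ be a chosen option.
\item For each distinct active point $\bm g$, show $\{\clip(\bm g+2b),\bx^*\}$. If the first option is not returned, deactivate all actions with $\bm g_a=\bm g$.
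\end{enumerate}
\textbf{Refinement.} To \emph{bring $a$ to level $l$}, play it $n_l$ times, let $\hat\bmu_{a,l}$ be the average of these outcomes, and set $\bm\theta_a=\clip(\hat\bmu_{a,l}+b_l)$. Bring every active action to level $1$, then repeat:
\begin{enumerate}[nolistsep]
\item Show the options $\bm\theta_a$ of the active actions. Let $a$ be an action whose option is chosen.
\item If $a$ is at level $k$, play it until the horizon. Otherwise bring it to the next level.
\end{enumerate}
\caption{Optimism with at most $Q$ consultations}
\label{alg:main}
\end{algorithm}

We first give bounds valid for all $N$, $T$ and $Q$, and then draw their consequences.

\begin{proposition}[Lower bound]\label{prop:lower}
Let $\varepsilon=(N-q+1)/N$. There is a constant $c>0$, depending only on $d$ and $\sigma$, such that
\[
\Reg^*_\cF(N,T,Q)\ \ge\ c\sqrt{NT}\,\max\big\{1,\ \varepsilon^3G(\min\{Q,N\})\big\}.
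\]
The bound also holds for algorithms whose expected number of consultations is at most $Q$ on every instance.
\end{proposition}

\begin{proposition}[Upper bound]\label{prop:upper}
There is a universal constant $C$ such that
\[
\Reg^*_\cF(N,T,Q)\ \le\ C\,G(q)\sqrt{NT\ln\big(4dNG(q)\big)}.
\]
Menus of at most $N$ options suffice.
\end{proposition}

\begin{theorem}\label{thm:main}
Fix $d\ge2$ and $\sigma$.
\begin{enumerate}[label=(\roman*),nolistsep]
\item For fixed $N$ and $Q$, $\Reg^*_\cF$ is $\Omega(T^{\beta_k})$ and $O(T^{\beta_k}\sqrt{\ln T})$, where $k=\lceil Q/N\rceil$.
\item For fixed $N$, a budget $Q(T)$ allows regret $O(\sqrt T)$ if and only if $Q(T)\ge N\log_2\ln T-O(1)$.
\item Suppose that $Q\le N/2$, or that $Q/N$ is at distance at least $1/4$ from every integer. Then $\Reg^*_\cF$ equals $\sqrt{NT}\,G(\min\{Q,N\})$ up to a factor $O(\sqrt{\ln T})$, uniformly in $N$, $T$ and $Q$. For $Q\le N/2$, this rate is of order
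\[
\sqrt{NT}+N^{1/3}\,T^{2/3}\,Q^{-1/(3d-3)}.
\]
\end{enumerate}
\end{theorem}

The same exponents arise within a family that has only $d$ parameters.

\begin{theorem}[Chebyshev]\label{thm:cheb}
Fix $N$, $d$, $Q$ and $\sigma$, and let $k=\lceil Q/\min\{N,d\}\rceil$. Then $\Reg^*_{\mathcal C}$ is $\Omega(T^{\beta_k})$ and $O(T^{\beta_k}\sqrt{\ln T})$.
\end{theorem}

\begin{remark}
For $T\ge3$ and $Q=N\lceil\log_2\ln T\rceil$, we have $G(q)\le2$. Prop.~\ref{prop:upper} then gives regret $O(\sqrt{NT\ln(dN)})$, which is within the order stated in~\cite{DG} for $T$ consultations. Unlike Thompson sampling, our algorithm needs to know $T$.
\end{remark}

\begin{remark}
If $N$ grows and $Q$ is within $o(N)$ of a positive multiple of $N$, the two propositions can differ by a power of $N$. We do not determine the rate in these windows.
\end{remark}

\section{Theoretical Analysis}

We prove the two propositions and then the two theorems. The facts used along the way are collected in Appendix~\ref{app}. To compare runs on different instances, we draw the agent's random seed and each action's noise sequence in advance. We write $T_a$ for the total number of plays of $a$.

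\subsection{Proof of Prop.~\ref{prop:lower}}

\paragraph{Scales}
Fix an algorithm with at most $Q$ consultations in expectation and worst-case regret $R_0$. Put $R=R_0+\sqrt{NT}$ and
\begin{gather*}
M=\min\{N,2Q\},\qquad w=\lfloor N/M\rfloor,\qquad h=\frac{M^{-1/(d-1)}}{16d},\qquad\kappa=\frac1{8d},\\
\eta=\frac{\varepsilon}{100},\qquad\eta_l=2^{l-k}\eta\quad(1\le l\le k+1),\qquad g=\frac{4R}{\kappa\sigma^2\sqrt{NT}}\ge1.
\end{gather*}
Define radii $r_0,\dots,r_k$ and play counts $v_1,\dots,v_k$, which need not be integers, by
\[
s_k=\frac g\eta,\qquad s_{l-1}=\frac{g\,s_l^2}{\eta_l^4},\qquad r_l=s_l\sqrt{N/T},\qquad v_l=\frac{w\sigma^2\eta_l^2}{r_l^2}.
\]
Every $s_l$ is at least $1$. Hence $s_{l-1}\ge s_l/\eta_l\ge2s_l$, and so $s_l\ge g/\eta_l$. Since also $Mw\ge N/2$, we have for $1\le l\le k$
\begin{equation}\label{eq:scales}
r_l\le\eta_lr_{l-1},\qquad \kappa\eta_lr_lT\ge4R,\qquad\kappa\eta_l^2Mv_lr_{l-1}\ge2R.
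\end{equation}
Unrolling the recursion gives
\[
s_0=g^{2^{k+1}-1}\,\eta^{-(5\cdot2^k-4)}\prod_{l=1}^k2^{(k-l)2^{l+1}}\le\big(8g/\eta^3\big)^{2^{k+1}-1},
\]
because $\sum_l(k-l)2^{l+1}\le2^{k+2}\le3(2^{k+1}-1)$.

We will show that $r_0>h$. As $h\ge\min\{Q,N\}^{-1/(d-1)}/(32d)$, this implies $8g/\eta^3\ge G(\min\{Q,N\})/(32d)$, which is the claimed bound with $R$ in place of $R_0$. Fact~\ref{fact:single}(a), applied with $f(\bx)=x_1$, shows that $R_0$ is at least a constant multiple of $R$, so the proposition follows. For the rest of the proof, \emph{suppose that $r_0\le h$}.

\paragraph{Instances}
Choose points $\bm p_1,\dots,\bm p_M\in[1/4,3/4]^d$ with coordinate sum $d/2$ and pairwise distances at least $4h$. To obtain them, take the first $d-1$ coordinates in $1/2+4h\{0,\dots,\lceil M^{1/(d-1)}\rceil-1\}$ and solve for the last. We call the disjoint balls $\Ball(\bm p_j,2h)$ \emph{sites}. Assign each action to a site, with at least $w$ actions per site. Draw independently:
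\begin{itemize}[nolistsep]
\item for each site, a position $u_j$ uniform on $[-h,h]$;
\item for each site, a dent radius $\delta_j$, equal to $r_{l-1}$ with probability $\eta_l$ for $1\le l\le k+1$, and to $0$ otherwise;
\item a vector $\bm\zeta$ uniform on $[0,1/(2dT)]^d$.
\end{itemize}
Note that $\Pr[\delta_j>r_l]\le2\eta_l$ for $1\le l\le k$, and that $\Pr[\delta_j>0]\le4\eta$. All actions of site $j$ have mean $\bm m_j=\bm p_j+u_j(\be_1-\be_2)$. The preference function is
\[
f(\bx)=2\kappa\sum_{i=1}^dx_i-\kappa\sum_{j=1}^M\big(\delta_j-\|\bx-\bm m_j\|\big)_++\bm\zeta\cdot\bx.
\]
Each dent lies inside its site, so the middle term is $\kappa$-Lipschitz. Therefore $f$ is strictly increasing in every objective, and its Lipschitz constant is at most $1/4+\kappa+1/(2T)\le1$.

The term $\bm\zeta\cdot\bx$ serves only to exclude ties. Given all variables other than $\bm\zeta$, the algorithm can show only countably many options over all possible sequences of answers. A tie between two distinct options is a nontrivial affine equation in $\bm\zeta$. Thus, almost surely, every consultation below returns a single option.

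This term changes the regret by at most $1/2$. We may therefore compute gaps without it and use $R$ as a bound on the resulting regret on each instance. An action of site $j$ then has value $1/8-\kappa\delta_j$.

\begin{definition}[Runs and wins]
The \emph{actual run} is the run on this random instance. \emph{Run $j$} uses the same random variables, except that $\delta_j$ is replaced by $0$. In either run, a \emph{win of site $j$} is a consultation whose chosen option lies in site $j$. The win is \emph{$r$-close} if that option lies in $\Ball(\bm m_j,r)$. It is \emph{$l$-early} if the actions of site $j$ have so far been played fewer than $v_l$ times in total.
\end{definition}

Run $j$ is independent of $\delta_j$. By Ex.~\ref{ex:dent},
\begin{equation}\label{eq:couple}
\text{the actual run agrees with run $j$ until run $j$ has a $\delta_j$-close win of site $j$.}
\end{equation}

\begin{definition}[Events]
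Let $Y_j$ be the total number of plays of site $j$ in run $j$. For $1\le l\le k$, define the following events in run $j$.
\begin{itemize}[nolistsep]
\item $A_{j,l}$: $Y_j<v_l$.
\item $B_{j,l}$: $Y_j\ge v_l$, but no win of site $j$ is both $l$-early and $r_{l-1}$-close.
\item $C_{j,l}$: the $l$th win of site $j$ exists, is $l$-early and is $r_l$-close.
\end{itemize}
\end{definition}

In (A), the agent abandons a site that could be the best. In (B), it keeps playing a site that could be dented. In (C), it locates a mean more accurately than its observations should allow. We show that each is unlikely, and then count the wins that must occur otherwise.

\subsubsection{Bounding (A)}

Let $n=2v_l/w=2\sigma^2\eta_l^2/r_l^2$. Since $s_l\ge1$, we have $n\le T/2$. Fix an action $a$ of site $j$. Modify the instance of run $j$ by moving the mean of $a$ to $\bm m_j+r_l\be_1$ and keeping the preference function. The new mean stays in site $j$, so every other action now has gap at least $2\kappa r_l$. On the event $T_a<n$, the gaps of the actions played sum to at least $\kappa r_lT$. This event thus has probability at most $R/(\kappa r_lT)\le\eta_l$, by~\eqref{eq:scales}.

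By Fact~\ref{fact:change}, its probability in run $j$ is at most $2\eta_l$. If $Y_j<v_l=wn/2$, then among any $w$ actions of the site at least half have $T_a<n$. Markov's inequality gives
\begin{equation}\label{eq:A}
\Pr[A_{j,l}]\le4\eta_l.
\end{equation}

\subsubsection{Bounding (B)}

For each site $j$, fix another site $j'$. The event $B_{j,l}\cap\{\delta_{j'}\le r_l\}$ is independent of $\delta_j$ and has probability at least $\Pr[B_{j,l}]-2\eta_l$. Suppose that it occurs and that $\delta_j=r_{l-1}$. By~\eqref{eq:couple}, the actual run plays site $j$ at least $v_l$ times. Each of these plays has gap at least $\kappa(r_{l-1}-r_l)\ge\kappa r_{l-1}/2$. Summing over the sites gives
\[
R\ge\sum_j\eta_l\big(\Pr[B_{j,l}]-2\eta_l\big)\,\frac{\kappa v_lr_{l-1}}2.
\]
By the last inequality in~\eqref{eq:scales},
\begin{equation}\label{eq:B}
\sum_j\Pr[B_{j,l}]\le3\eta_lM.
\end{equation}

\subsubsection{Bounding (C)}

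We need this bound only when $M=N$, so that each site has one action. In run $j$, the preference function does not depend on $u_j$. If the $l$th win of site $j$ is $l$-early, its option $\bx$ is therefore determined by fewer than $v_l$ outcomes of that action and by variables independent of $u_j$. If the win is also $r_l$-close, then $x_1-p_{j,1}$ estimates $u_j$ to within $r_l$. By~\eqref{eq:scales}, $r_l\le\eta_lr_0\le\eta_lh$. Fact~\ref{fact:locate} now gives
\begin{equation}\label{eq:C}
\Pr[C_{j,l}]\le\frac{r_l}h+\frac{r_l\sqrt{2v_l}}\sigma\le3\eta_l.
\end{equation}

\subsubsection{Counting the consultations}

Let $K_j$ be the number of wins of site $j$ in the actual run. The sites are disjoint, so $\sum_j\E K_j\le Q$.

First suppose that $M=2Q<N$, so that $k=1$. If $\delta_j=0$ and neither $A_{j,1}$ nor $B_{j,1}$ occurs, then $K_j\ge1$. By~\eqref{eq:A} and~\eqref{eq:B}, $\sum_j\E K_j\ge M(1-11\eta)>Q$, a contradiction.

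Now suppose that $M=N$. Let $E_{j,l}$ be the event that $\delta_j\le r_l$ and that none of $A_{j,i}$, $B_{j,i}$, $C_{j,i}$ occurs for $i\le l$. By~\eqref{eq:A}--\eqref{eq:C},
\begin{equation}\label{eq:E}
\sum_j\Pr\big[\overline{E_{j,l}}\big]\le N\Big(2\eta_l+10\sum_{i\le l}\eta_i\Big)\le22\eta_lN.
\end{equation}

We claim that on $E_{j,l}$, for each $i\le l$, the $i$th win of site $j$ in run $j$ exists and is not $r_i$-close. We argue by induction on $i$. Since $A_{j,i}$ and $B_{j,i}$ fail, some win is $i$-early and $r_{i-1}$-close. It is not among the first $i-1$ wins, by the induction hypothesis and because the radii decrease. So the $i$th win exists and is $i$-early. Since $C_{j,i}$ fails, it is not $r_i$-close, which proves the claim.

None of these $l$ wins is $\delta_j$-close. By~\eqref{eq:couple}, they also occur in the actual run, so $K_j\ge l$ on $E_{j,l}$. Summing~\eqref{eq:E} over $l$ gives
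\begin{equation}\label{eq:k}
\sum_j\E\min\{K_j,k\}\ge kN-44\eta N.
\end{equation}

It remains to find one more win. Let $F_j$ be the event that run $j$ has no $r_k$-close win of site $j$. If $F_j$ occurs, $\delta_{j'}=0$ and $\delta_j=r_k$, then the actual run equals run $j$, and each play of site $j$ has gap $\kappa r_k$. Since $\Pr[\delta_j=r_k]=2\eta$, independence and~\eqref{eq:scales} give
\[
\E\sum_jY_j\,\mathbf 1[F_j,\ \delta_{j'}=0]\le\frac R{2\eta\kappa r_k}\le\frac T8.
\]
When no site is dented, all the runs coincide and $\sum_jY_j=T$. The probability that no site is dented and every $F_j$ occurs is therefore at most $1/8$.

Consequently, with probability at least $7/8-4\eta N-22\eta N$, no site is dented, every $E_{j,k}$ occurs, and some site has an $r_k$-close win. By the claim, this win is not among the first $k$ wins of that site, so $K_j\ge k+1$ for some $j$. Together with~\eqref{eq:k}, this yields
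\[
Q\ \ge\ kN+\tfrac78-70\eta N\ =\ kN+\tfrac78-\tfrac7{10}(kN-Q+1)\ >\ Q,
\]
where the last step uses $kN\ge Q$. This contradiction proves that $r_0>h$.\qed

\subsection{Proof of Prop.~\ref{prop:upper}}

We may assume that $k\le\lceil\sqrt{T/N}\rceil$. Otherwise we run the algorithm with the smaller budget $N\lceil\sqrt{T/N}\rceil$, for which $G(q)\le2$. Write $G=G(q)$. All implied constants in this subsection are universal.

\paragraph{Consultations}
After step~2 of screening round $j$, each line parallel to $(1,\dots,1)$ contains at most four active grid points. At most $d(2^j+1)^{d-1}$ such lines meet the grid in the cube, since each contains a grid point of the cube with a zero coordinate. The round therefore makes at most $5d\,2^{(j+1)(d-1)}$ consultations. For $J\ge1$, the total is at most
\[
10d\,2^{(J+1)(d-1)}<(64\cdot2^J)^{d-1}\le q.
\]
In refinement, every consultation but the last raises a level, so there are at most $(k-1)N+1$. The two stages together use at most $Q$.

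\paragraph{Screening}
By Fact~\ref{fact:tail}, with probability at least $1-1/T$, every screening average is within the current $b$ of its mean. The complementary event contributes at most $1$ to the regret, and we exclude it. Then $\bm g_a-b\le\bmu_a\le\bm g_a+2b$.

Step~2 removes only actions whose means are exceeded in every objective by another mean, so it keeps $\star$. Step~4 keeps $\star$ because $f(\clip(\bm g_\star+2b))\ge f(\bmu_\star)\ge f(\bx^*)$. By~\eqref{eq:mono}, every survivor $a$ satisfies
\[
f(\bmu_a)+3b\ge f(\clip(\bm g_a+2b))\ge f(\bx^*)\ge f(\clip(\bm g_\star-b))\ge f(\bmu_\star)-3b.
\]
After round $j$, all active gaps are thus at most $6\cdot2^{-j}$. This also holds for $j=0$.

The regret of screening is therefore $O(N2^J\ln(2dNT^2))$, and it is zero if $J=0$. For $J\ge1$, let $x=2^{-J}\sqrt{T/N}$. Since $2^J\le N$, we have $\ln T\le3\ln N+2x$, and hence $\ln(2dNT^2)\le7L+4x$. Since $2^J\le1/\bar r$, this regret is $O(\sqrt{NTL})$.

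By~\eqref{eq:par}, $b_0\ge16\max\{q^{-1/(d-1)},\bar r\}$. By the choice of $J$, $2^{-J}\le128\max\{q^{-1/(d-1)},\bar r\}$. Every action entering refinement thus has gap at most $48b_0$.

\paragraph{Refinement}
Draw the averages $\hat\bmu_{a,l}$ in advance for all actions and all levels $1\le l\le k$, and let
\[
Z=\max_{a,l}\big(\|\hat\bmu_{a,l}-\bmu_a\|-b_l\big)_+.
\]
With $i=k+1-l$, we have $n_lb_l^2\ge2^{i+2}L$ and $b_l\le(2G)^{2^i}\bar r\le e^{2^iL}\bar r$. Fact~\ref{fact:tail} gives
\[
\E Z\le\sum_{l}2dN\int_{b_l}^\infty e^{-n_lx^2/2}\,dx\le\sum_l2dN\,b_l\,e^{-2^{i+1}L}\le\bar r\sum_{i\ge1}2dNe^{-2^iL}\le\bar r.
\]

An action at level $l$ satisfies $\bmu_a-Z\le\bm\theta_a\le\bmu_a+2b_l+Z$. If it is chosen, then $f(\bm\theta_a)\ge f(\bm\theta_\star)$, so $\Delta_a\le2b_l+2Z$ by~\eqref{eq:mono}. The gaps incurred during refinement therefore sum to at most
\[
N\sum_{l=1}^kn_l\min\{1,48b_{l-1}\}+2Tb_k+2TZ.
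\]
Since $b_{l-1}/b_l^2=4^{1-i}G/\bar r$, the first term is at most $Nk+O(GNL/\bar r)$. Moreover $Nk\le2\sqrt{NT}$, $b_k=4G\bar r$ and $NL/\bar r=T\bar r=\sqrt{NTL}$. The expected total is $O(G\sqrt{NTL})$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

For fixed $N$ we have $\varepsilon\ge1/N$. Both values of $G$ in the propositions are then of order $T^{1/(2^{k+2}-2)}=T^{\beta_k-1/2}$, uniformly in $k$. This proves (i). It also shows that $\Reg^*_\cF=O(\sqrt T)$ if and only if $2^{-k}\ln T=O(1)$, which is (ii).

Under the hypotheses of (iii), $\varepsilon\ge1/4$ and $q\ge\min\{Q,N\}/4$. Hence $G(q)\le4G(\min\{Q,N\})$, and the two propositions differ by a factor $O(\sqrt{\ln T})$. The last formula is the case $k=1$.\qed

\subsection{Proof of Theorem~\ref{thm:cheb}}

Let $P=\min\{N,d\}$, $k=\lceil Q/P\rceil$ and $\beta=\beta_k$. In this subsection $r_l=T^{-\beta(1-2^{-l})}$, so that
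\begin{equation}\label{eq:cheb}
r_0=1,\qquad r_{l-1}/r_l^2=T^\beta,\qquad Tr_k=T^\beta.
\end{equation}
Implied constants may depend on $N$, $d$, $Q$ and $\sigma$.

\subsubsection{Lower bound}

Suppose that, along a sequence of horizons, there are algorithms with worst-case regret at most $R=\eta^3T^\beta$, where $\eta>0$ tends to $0$. Set $v_l=\eta^2/r_l^2$ for $1\le l\le k$, and $v_{k+1}=T/(2P)$.

Draw $u_1,\dots,u_P$ independently and uniformly from $[1/4,1/2]$. For $a\le P$, let $\bmu_a=u_a\be_a$ and let $\alpha_a$ be proportional to $1/u_a$. All other means and weights are zero. The first $P$ actions are optimal, with a common value of at least $1/(4P)$.

For a menu, let $S_a=y_a/u_a$ for $a\le P$, with $y_a$ as in Ex.~\ref{ex:cheb}. If all these scores are zero, the user returns the whole menu. Otherwise, call the maximizer of $S_a$ the \emph{owner} of the consultation.

The owner is almost surely unique, by induction on the consultations. Indeed, given the seed and the first $T$ outcomes of every action, the next menu has finitely many possible values, one for each sequence of earlier owners. Given the same data, $(u_a)$ has a density, so two positive scores are equal with probability zero.

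Call a consultation an \emph{$r$-certificate for $a$} if $a$ owns it and $\max_{b\ne a}S_b\ge(1-r)S_a$. With probability $1-o(1)$, the following statements hold for every $a\le P$.

\emph{(A) Action $a$ is played at least $v_k$ times.} Move its mean by $r_k\be_a$ and keep the weights. Every other action then has gap at least $\alpha_ar_k\ge r_k/(2P)$. Since $v_k=o(T)$, the event $T_a<v_k$ has probability $O(R/(Tr_k))=o(1)$ on the new instance. By Fact~\ref{fact:change}, its probability on the original instance is larger by at most $O(\eta)$.

\emph{(B) For $1\le l\le k+1$, action $a$ does not reach $v_l$ plays without first having an $r_{l-1}$-certificate.} Multiply $\alpha_a$ by $1-r_{l-1}$ and renormalize the weights. The run is unchanged until such a certificate occurs, but $a$ now has gap at least $r_{l-1}/(4P)$. The failure probability is thus at most $4PR/(v_lr_{l-1})$, which is $o(1)$ by~\eqref{eq:cheb}.

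\emph{(C) For $1\le l\le k$, action $a$ has no $r_l$-certificate while it has fewer than $v_l$ plays.} For large $T$ we have $r_l\le1/2$. In such a certificate, $y_a/\max_{b\ne a}S_b$ then estimates $u_a$ to within $r_l$. Fix the index of the consultation and the owners, or their absence, in the earlier ones. There are at most $Q(P+1)^Q$ choices. For each choice, the estimate is a function of fewer than $v_l$ outcomes of $a$ and of variables independent of $u_a$. Fact~\ref{fact:locate} and a union bound give failure probability $O(r_l+\eta)=o(1)$.

By (A) and (B), each $a\le P$ has, for each $l\le k$, an $r_{l-1}$-certificate obtained with fewer than $v_l$ plays. With probability $1-o(1)$, the actions with mean zero are played at most $T/2$ times in total. Some $a\le P$ then reaches $v_{k+1}$ plays, so it also has such a certificate for $l=k+1$.

These certificates are distinct. Those of different actions have different owners. For one action and $l<l'$, the certificate for $l'$ is an $r_l$-certificate, so by (C) it comes after at least $v_l$ plays. There are thus at least $kP+1>Q$ consultations, a contradiction.

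\subsubsection{Upper bound}

If $d\ge N$, apply Theorem~\ref{thm:main}(i). If $d<N$, we run refinement on the objectives instead of the actions. Let $V_i=\max_a\mu_{a,i}$, so that $f(\bmu_\star)=\max_i\alpha_iV_i$.

To bring objective $i$ to level $l$, run the algorithm of Fact~\ref{fact:single}(b) on coordinate $i$ for $n=\lceil r_l^{-2}\rceil$ episodes. Let $\hat V_i$ be the average observed value of this coordinate. Its noise is $\mathcal N(0,\sigma^2/n)$. Put $b_l=C'r_l\sqrt{\ln T}$, with $C'$ a large enough constant. Except with probability $O(1/T)$, every such block satisfies
\[
\sum_{t\text{ in the block}}\big(V_i-\mu_{a(t),i}\big)\le nb_l\qquad\text{and}\qquad|\hat V_i-V_i|\le b_l.
\]

The option displayed for objective $i$ is $\clip((\hat V_i+b_l)\be_i)$. When an objective at level $k$ is chosen, run the same single-objective algorithm on it until the horizon. This uses at most $(k-1)d+1\le Q$ consultations.

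An objective chosen at level $l$ satisfies $\alpha_iV_i\ge f(\bmu_\star)-2b_l$. Since $f(\bmu_a)\ge\alpha_i\mu_{a,i}$ for every action, the regret is
\[
O\Big(\sqrt{\ln T}\,\Big[\sum_{l=1}^k\frac{r_{l-1}}{r_l^2}+Tr_k+\sqrt T\Big]\Big)=O\big(T^\beta\sqrt{\ln T}\big)
\]
by~\eqref{eq:cheb}.\qed

\section{Conclusion}

We have measured how much of the user's attention the black-box approach of Durand and Gagn\'e requires. For a fixed number of actions, their $T$ consultations can be reduced to $N\log_2\ln T+O(1)$ while keeping regret of order $\sqrt T$, and no further. With a constant budget, the regret exponent improves only once every $N$ consultations, or once every $\min\{N,d\}$ for Chebyshev preferences. Larger menus do not change these exponents. Open questions include the exact logarithmic factors, the rate near multiples of $N$ when $N$ grows, and users who sometimes make mistakes.

\appendix

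\section{Technical Tools}\label{app}

\begin{fact}[Concentration]\label{fact:tail}
The average $\hat\bmu$ of $n$ outcomes of an action with mean $\bmu$ satisfies $\Pr[\|\hat\bmu-\bmu\|\ge x]\le2de^{-nx^2/2}$ for all $x\ge0$.
\end{fact}

This follows from the Gaussian tail bound, $\sigma\le1$ and a union bound over the objectives.

\begin{fact}[Change of mean]\label{fact:change}
Suppose that two instances have the same preference function and differ only by $r$ in one coordinate of $\bmu_a$. For every real $n>0$, the probabilities of $T_a<n$ on the two instances differ by at most $r\sqrt n/(2\sigma)$.
\end{fact}

\begin{proof}
The event depends on the outcomes of $a$ only through the first $\lceil n\rceil-1$ of them. The Kullback--Leibler divergence between the two laws of these outcomes is at most $nr^2/(2\sigma^2)$. Apply Pinsker's inequality.
\end{proof}

\begin{fact}[Locating a mean]\label{fact:locate}
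Let $u$ be uniform on an interval $I$ of length $2h$, and let $\bm p$ and $\bm z\ne\bm0$ be fixed vectors. Let $\hat u$ be computed from $n\ge0$ independent draws from $\mathcal N(\bm p+u\bm z,\sigma^2\bm I_d)$ and from independent randomness. Then
\[
\Pr\big[|\hat u-u|\le r\big]\le\frac rh+\frac{r\|\bm z\|_2\sqrt n}\sigma.
\]
\end{fact}

\begin{proof}
The case $n=0$ is immediate. Otherwise, the draws have a sufficient statistic with law $\mathcal N(u,\tau^2)$, where $\tau=\sigma/(\|\bm z\|_2\sqrt n)$. Given the data, the probability of success is at most $2r$ times the maximum of the posterior density. Let $\varphi_\tau$ be the $\mathcal N(0,\tau^2)$ density. Averaging over the data bounds the probability by
\[
\frac{2r}{2h}\int\max_{u\in I}\varphi_\tau(x-u)\,dx=\frac rh\Big(1+\frac{2h}{\tau\sqrt{2\pi}}\Big)\le\frac rh+\frac r\tau.\qedhere
\]
\end{proof}

\begin{fact}[Single-objective bandits]\label{fact:single}
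Consider $N$ actions, with $2\le N\le T$, whose rewards are Gaussian with means in $[0,1]$ and variance $\sigma^2\le1$.
\begin{enumerate}[label=(\alph*),nolistsep]
\item Every algorithm has worst-case regret at least $\sigma\sqrt{(N-1)T}/27$.
\item There is an algorithm whose gaps over $n\le T$ plays sum to $O(\sqrt{Nn\ln T})$ with probability at least $1-2N/T$.
\end{enumerate}
\end{fact}

\begin{proof}
Part (a) is Theorem~15.2 of~\cite{LS}, rescaled by $\sigma$. For (b), play each action once and then maximize the empirical mean plus $2\sqrt{\ln T/m}$, where $m$ is the number of plays of the action so far. With probability at least $1-2N/T$, every estimation error is at most the corresponding bonus. Each play after an action's first then has gap at most $4\sqrt{\ln T/m}$. Summing over the plays and applying the Cauchy--Schwarz inequality gives the claim.
\end{proof}

\end{document}
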